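# The attainable precision of sequential change point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sequence changes its law at an unobservable random moment. An alarm is correct if it comes at most $d_2$ steps before and at most $d_1$ steps after the change. The optimal rule is known only through a dynamic programming equation whose dimension grows with $d_1$. We give an explicit rule whose error probability is at most $e/(e-1)<1.582$ times the optimal one, for every prior, all tolerances and arbitrarily dependent observations. No rule based on likelihood ratios can guarantee a smaller factor. For uniformly recurrent Markov chains we find the exact asymptotics of the optimal error as $d_1\to\infty$. For independent observations and rare changes we show that the CUSUM, Shiryaev and Shiryaev–Roberts rules lose in the error exponent. The best finite moving average rule loses a factor strictly greater than $1$ and at most $e^{1/e}$.

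**AMS Subject Classification:** *Primary:* 62L10, 60G40; *Secondary:* 60F10, 60J05.

## I. Introduction

Let $X_0,X_1,\dots$ arrive one at a time, and let their law change at a random moment $\theta$. In the disorder problem of Shiryaev [1], a late alarm $\tau$ is charged in proportion to its delay. When the change is a network attack or a navigation fault, an alarm after a deadline is worthless. It is then natural to follow Bojdecki [2] and minimize
$$R(\tau)=\mathbf P(\tau<\theta-d_2)+\mathbf P(\tau>\theta+d_1).\tag{1}$$
We denote the infimum by $R^*$.

For a geometric prior the optimal rule was studied in [2] for independent observations. It was characterized for Markov chains by Sarnowski and Szajowski [3], and for unequal tolerances by Ochman-Gozdek, Sarnowski and Szajowski [4]. It compares a sum of likelihood ratios with a function $r^*$ of the last $d_1+1$ observations. Both $r^*$ and $R^*$ are limits of iterated integrals. These show neither the size of $R^*$ nor the relative worth of the two tolerances, a matter raised at the end of [4].

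Under false alarm constraints the case $d_1=0$ is solved by Shewhart's rule (Pollak and Krieger [5], Moustakides [6]). For longer windows and independent data, Tajer and Heydari [7] solve an averaged criterion, again with an implicit boundary. They also prove that a constant boundary is first-order optimal for the probability of success when the window grows fast enough. Finite moving average (FMA) rules are studied in [8]–[10]. Tartakovsky et al. [9] list the asymptotic optimality of such window rules, under a minimax criterion, as open. The theory for general dependent data (Lai [11], Tartakovsky and Veeravalli [12]) concerns moments of the delay. It is asymptotic and assumes a law of large numbers for the log-likelihood ratio.

Our main result needs neither asymptotics nor any condition on the dependence. Take, for example, the prior $\mathbf P(\theta=k)=qp^{k-1}$, $q=1-p$. Put $m=d_1+1$, and let $L_j$ be the likelihood ratio at time $j+m$ of a change at $j+1$ against no change. The rule stops at the first time $j+m$ at which
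$$L_0+L_1+\dots+L_j\ \ge\ u\,p^{m+d_2}/q .\tag{2}$$
For $u=1$ its error is at most $2R^*$. For a suitably randomized $u$ it is at most $\frac e{e-1}R^*$, however small $R^*$ may be. The same argument gives a formula for $R^*$ that is accurate within this factor.

The proof identifies change detection, path by path, with the ski rental problem of online optimization. The factor $e/(e-1)$ in that problem is due to Karlin et al. [13], and for decreasing prices to Chawla et al. [14, Lemma 3.1]. We prove the version that we need. Our asymptotic analysis combines the method of Bahadur and Rao [15] with the double sum method of Pickands [16], applied here to values of stopping problems instead of maxima.

Section II describes the model and Section III proves the main theorem. Section IV gives the exact asymptotics of $R^*$ for Markov chains. Section V evaluates the classical rules and settles the Bayesian form of the question about FMA in the large deviation regime. Auxiliary estimates are collected in the Appendix.

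## II. Formulation of the problem

The observations take values in a measurable space $\mathbb E$ with a $\sigma$-finite measure $\mu$. The state $X_0=x$ is fixed, and $\mathcal F_n=\sigma(X_0,\dots,X_n)$. The moment $\theta$ takes values $k\in\{0,1,\dots,\infty\}$ with probabilities $\pi_k$. Let $\mathbf P_k$ be the law of the observations when $\theta=k$, and let $\mathbf P$ be the joint law. Under $\mathbf P_k$ the vector $(X_1,\dots,X_n)$ has a density $f_{k,n}$ with respect to $\mu^n$. We assume only that the change does not affect earlier observations:
$$f_{k,n}=f_{\infty,n}\qquad\text{for } n<k.\tag{3}$$
This covers hidden Markov models, transient changes, and unknown parameters with a prior independent of $\theta$. Let $\Lambda_{k,n}$ be the ratio $f_{k,n}/f_{\infty,n}$ evaluated at the data, with the value $\infty$ where the denominator vanishes.

A *rule* is a possibly randomized stopping time with values in $\{0,1,\dots,\infty\}$. The two terms of (1) are denoted by $\alpha(\tau)$ and $\beta(\tau)$, in that order. Define
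$$a_n=\pi_{n-d_1}\Lambda_{n-d_1,n},\qquad b_n=\mathbf P(\theta>n+d_2),\qquad A_n=\sum_{j<n}a_j ,$$
where $a_n=0$ for $n<d_1$, $b_\infty=0$ and $0\cdot\infty=0$. The proposed rules are
$$\tau_u=\inf\{n\ge0:\Gamma_n\ge u\},\qquad \Gamma_n=\sum_{j=0}^n\frac{a_j}{b_j},\qquad u>0.\tag{4}$$
A quotient with $b_j=0$ is read as $\infty$. We put $\Gamma_n=0$ for $n<0$ and $\Gamma_\infty=\lim_n\Gamma_n$.

For the *geometric prior* $\pi_k=qp^{k-1}$, $k\ge1$, we write
$$m=d_1+1,\qquad c=p^{m+d_2}/q,\qquad L_j=\Lambda_{j+1,j+m}.$$
Then $a_{m+j}=qp^jL_j$ and $b_{m+j}=qp^jc$, so (4) becomes (2).

In the *Markov model* of [4], the conditional density of $X_n$ given the past is $f^0_{X_{n-1}}$ for $n<\theta$ and $f^1_{X_{n-1}}$ for $n\ge\theta$.

## III. Solution of the problem

We first express both errors through the law without a change.

**Lemma III.1.** *Every rule satisfies $\alpha(\tau)=\mathbf E_\infty b_\tau$ and $\beta(\tau)\ge\mathbf E_\infty A_\tau$. Equality holds if $\tau\le n$ on $\{a_n=\infty\}$ for every $n$, and in particular for $\tau_u$.*

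*Proof.* By (3),
$$\alpha(\tau)=\sum_{n<\infty}\ \sum_{k>n+d_2}\pi_k\mathbf P_k(\tau=n)=\sum_{n<\infty}b_n\mathbf P_\infty(\tau=n).$$
Next, $\beta(\tau)=\sum_{k<\infty}\pi_k\mathbf P_k(\tau>k+d_1)$. With $n=k+d_1$,
$$\pi_k\mathbf P_k(\tau>n)=\mathbf E_\infty[a_n;\tau>n]+\pi_k\mathbf P_k(\tau>n,\ a_n=\infty).$$
Summation over $k$ completes the proof. ∎

For the geometric prior, replacing $\tau$ by $\max\{\tau,m\}$ cannot increase the error. We may therefore write $\tau=m+\sigma$, where $\sigma$ is a stopping time of $(\mathcal F_{m+j})_{j\ge0}$. In the case of equality Lemma III.1 reads
$$R(m+\sigma)=q\,\mathbf E_\infty\Big[cp^\sigma+\sum_{j<\sigma}p^jL_j\Big].\tag{5}$$
We say that the rule pays the *rent* $L_j$ for continuing at step $j$ and the *price* $c$ for stopping.

The next lemma compares $\tau_u$ with every moment $n$, even one chosen with knowledge of the whole path.

**Lemma III.2.** *Fix a path on which all $a_j$ are finite, and put $B(u)=\int_0^u b_{\tau_v}\,dv$. For all $u>0$ and $0\le n\le\infty$,*
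$$\max\{A_{\tau_u},\,u\,b_{\tau_u}\}\le B(u)\le A_n+u\,b_n .\tag{6}$$

*Proof.* We have $\tau_v=j$ exactly when $\Gamma_{j-1}<v\le\Gamma_j$. These $v$ contribute at most $a_j$ to $B(u)$, and exactly $a_j$ if $j<\tau_u$. Hence $A_{\tau_u}\le B(u)$. The function $v\mapsto b_{\tau_v}$ is nonincreasing, so $ub_{\tau_u}\le B(u)$. Finally, the values $v$ with $\tau_v<n$ contribute at most $A_n$, and for all other $v$ the integrand is at most $b_n$. ∎

Call a rule *likelihood based* if its decision at time $n$ depends on the data only through the ratios $\Lambda_{k,i}$, $k\le i\le n$. This class contains $\tau_u$ and the CUSUM, Shiryaev, Shiryaev–Roberts and FMA rules, with any thresholds. We can now state the main theorem.

**Theorem III.1.** *Assume (3). Let $U$ be independent of the data and of $\theta$, with density $e^u/(e-1)$ on $(0,1)$. Put*
$$G=\mathbf E\min\{1,\Gamma_{\theta-d_2-1}\}.$$

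*(a) We have $R(\tau_1)\le 2G$ and*
$$G\le R^*\le R(\tau_U)\le\frac e{e-1}\,G .\tag{7}$$

*(b) For every rule $\tau$ and every $u>0$,*
$$\beta(\tau_u)\le\beta(\tau)+u\,\alpha(\tau),\qquad \alpha(\tau_u)\le\alpha(\tau)+\beta(\tau)/u .$$

*(c) For every $\eta>0$ there are a finite Markov model, a geometric prior and tolerances for which $R^*>0$ and every likelihood based rule has error at least $(\frac e{e-1}-\eta)R^*$.*

*Proof.* Parts (a) and (b). All $a_j$ are finite $\mathbf P_\infty$-a.s. Put $n=\tau$ in (6) and take expectations. By Lemma III.1,
$$\max\{\beta(\tau_u),\,u\alpha(\tau_u)\}\le\mathbf E_\infty B(u)\le\beta(\tau)+u\alpha(\tau).\tag{8}$$
This proves (b).

The conditions $\tau_v<\theta-d_2$ and $v\le\Gamma_{\theta-d_2-1}$ are equivalent, except possibly for one value of $v$ when $\theta=\infty$. Thus
$$\mathbf E_\infty B(1)=\int_0^1\alpha(\tau_v)\,dv=G.$$
Now (8) with $u=1$ gives $G\le R^*$ and $R(\tau_1)\le2G$. Since $B'(u)=b_{\tau_u}$ almost everywhere, (6) also gives
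$$\int_0^1e^u(A_{\tau_u}+b_{\tau_u})\,du\le\int_0^1e^u\big(B(u)+B'(u)\big)\,du=eB(1).$$
Taking expectations proves (7).

Part (c). We embed the usual ski rental lower bound in a Markov chain. Fix an integer $M\ge2$ and put $\vartheta=1-1/M$. Let $W\in\{1,\dots,M^2\}$ satisfy $\mathbf P(W>i)=\vartheta^i$ for $0\le i<M^2$.

The states are $x,0,1,\dots,M^2-1$ and an absorbing state $\dagger$. Under both transition laws the chain jumps from $x$ to $W-1$, and from $i\ge1$ to $i-1$. From $0$ it moves to $0$ before the change and to $\dagger$ after it.

Take $d_1=0$, and choose $q$ so that $c=p^{d_2+1}/q=M$. Then $q\to0$ as $d_2\to\infty$. Under $\mathbf P_\infty$ we have $L_j=\mathbb I_{\{j<W\}}$. In particular $R^*\ge q$.

The observation $X_1$ reveals $W$. Stop at time $1$ if $W>M$, and otherwise stop on reaching $\dagger$. By (5),
$$R^*\le q\,\mathbf E\min\{M,W\}=qM(1-\vartheta^M).$$

For a likelihood based rule, let $\iota$ be the step at which it would stop if all likelihood ratios were equal to one. Then $\iota$ is independent of $W$, and $\min\{\sigma,W\}=\min\{\iota,W\}$. Its error is therefore at least
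$$qp^{M^2}\,\mathbf E\big[\min\{\iota,W\}+M\,\mathbb I_{\{\iota<W\}}\big].$$
Given $\iota=i<M^2$, the expectation equals $\sum_{j<i}\vartheta^j+M\vartheta^i=M$. Given $\iota\ge M^2$, it equals $M(1-\vartheta^{M^2})$. So the ratio of the error to $R^*$ is at least
$$p^{M^2}(1-\vartheta^{M^2})/(1-\vartheta^M).$$
Let $d_2\to\infty$ and then $M\to\infty$. ∎

Part (b) is an approximate Neyman–Pearson lemma. If some rule has positive errors $\alpha$ and $\beta$, then $u=\eta\beta/\alpha$ gives errors at most $(1+1/\eta)\alpha$ and $(1+\eta)\beta$.

## IV. Asymptotics of the value of the problem

From now on the model is Markov and the prior is geometric. Put $\lambda(x,y)=\log\big(f^1_x(y)/f^0_x(y)\big)$ and $S_n=\sum_{i=1}^n\lambda(X_{i-1},X_i)$. Thus $L_j=e^{S_{j+m}-S_j}$. We assume uniform recurrence and a non-lattice condition.

**(A1)** There are $\kappa\ge1$ and strictly positive probability densities $g^0,g^1$ such that $\kappa^{-1}g^i(y)\le f^i_x(y)\le\kappa g^i(y)$ for all $x,y$ and $i=0,1$.

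**(A2)** There are no $t\ne0$, constant $\omega$ and measurable $\varphi$, with $|\omega|=|\varphi|=1$, such that $e^{it\lambda(x,y)}=\omega\varphi(y)/\varphi(x)$ for $\mu^2$-almost all $(x,y)$.

These conditions hold for independent observations whenever the two laws are equivalent and $\lambda$ is non-lattice. Condition (A1) also holds for all finite chains with positive transition probabilities.

We use the following facts from [17]. Let $\mathbf P^0_x$ be the law of the pre-change chain started at $x$. For $s\in(0,1)$ the kernel $e^{s\lambda(x,y)}f^0_x(y)$ has a principal eigenvalue $\rho(s)=e^{\psi(s)}$. The corresponding eigenfunction $h$ is bounded away from $0$ and $\infty$. The *tilted chain* has transition density
$$k(x,y)=\frac{e^{s\lambda(x,y)}f^0_x(y)\,h(y)}{\rho(s)\,h(x)}.$$
It is uniformly ergodic. We denote its law by $\tilde{\mathbf P}_x$ and its invariant distribution by $\nu$. The function $\psi$ is analytic, and $\psi'(s)$ and $\psi''(s)$ are the asymptotic mean and variance of $S_n$, per step, under $\tilde{\mathbf P}_x$.

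Zero variance would give $\lambda(x,y)=\psi'(s)+w(y)-w(x)$ a.e. for some $w$ [18, Proposition 2.3], contrary to (A2). Hence $\psi''>0$. By Hölder's inequality $\psi$ remains convex on $[0,1]$ with $\psi(0)=\psi(1)=0$. Consequently
$$\rho(s/2)^2<\rho(s)<1,\tag{9}$$
and $J(s)=-(1-s)\psi'(s)-\psi(s)$ is positive and strictly decreasing.

Fix $s\in(0,1)$ and write $\rho=\rho(s)$. The letter $C$ denotes constants depending only on $s$ and the transition densities. Put
$$\varepsilon_m=\frac{c^{-s}\rho^m}{\sqrt{2\pi m\,\psi''(s)}} .$$
Limits are taken as $m\to\infty$, with $p$ and $d_2$ allowed to vary so that
$$\log c=m\psi'(s)+o(\sqrt m).\tag{10}$$

The leading constant comes from a stopping problem that does not involve $m$. Write $\underline X_{i,n}=(X_i,\dots,X_n)$. For $y=(y_0,\dots,y_N)$ let $S_j(y)=\sum_{i=1}^j\lambda(y_{i-1},y_i)$. For $0<p\le1$ define
$$\Phi_{N,p}(z,y,x')=\min_{0\le\sigma\le N}\mathbf E^0_{x'}\Big[p^\sigma\mathbb I_{\{\sigma<N\}}+\sum_{j<\sigma}p^je^{z+S_j-S_j(y)}\Big].\tag{11}$$
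The minimum is over stopping times of the chain, with $y$ held fixed. The vector $y$ stands for the observations about to leave the window, which the observer has already seen.

For a function $F(z,y,x')$ put
$$\langle F\rangle_x=h(x)\int_{\mathbb E}\int_{\mathbb R}\tilde{\mathbf E}_xF(z,\underline X_{0,N},x')\,e^{-sz}\,dz\,\frac{\nu(dx')}{h(x')}.$$
Let $K_N(p,x)=\langle\Phi_{N,p}\rangle_x$. Let $K_N$ be the mean of $K_N(1,\cdot)$ under the invariant law of the pre-change chain.

**Lemma IV.1.** *Let $N\le m$. Restrict the payments in (5) to the steps $i,\dots,i+N-1$, omit the factor $q$, and discount them from step $i$ by a fixed factor $p'\in(0,1]$. The least expected payment is $c\varepsilon_m\mathbf E_\infty\phi_m(X_i)$, where the functions $\phi_m$ do not depend on $i$, are uniformly bounded for large $m$, and converge pointwise to $K_N(p',\cdot)$.*

*Proof.* We have
$$L_{i+j}=L_i\exp\{S_{m+i+j}-S_{m+i}-S_j(\underline X_{i,i+N})\},$$
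and $\underline X_{i,i+N}$ is $\mathcal F_{m+i}$-measurable. By the Markov property and backward induction, the least expected payment given $\mathcal F_{m+i}$ is
$$c\,\Phi_{N,p'}\big(\log(L_i/c),\underline X_{i,i+N},X_{i+m}\big).$$
The function $\Phi_{N,p'}$ is measurable. It is concave in $e^z$, hence continuous in $z$. Taking $\sigma=0$ and $\sigma=N$ bounds it by $\min\{1,e^z\sum_{j<N}e^{-S_j(y)}\}$. Condition on $X_i$ and apply Lemma A.3. ∎

Divide the steps into blocks $I_l=\{lN,\dots,(l+1)N-1\}$, $l\ge0$. Let $v_l$ be the least expected undiscounted payment in $I_l$, and put $V_N=q\sum_lp^{lN}v_l$. The next lemma shows that little is gained by coordinating the blocks.

**Lemma IV.2.** *For $1\le N\le m$,*
$$p^NV_N-Cc\varepsilon_m\big(N^{s-1}+N^{2s}\varepsilon_m/q\big)\le R^*\le V_N .$$

*Proof.* Running the optimal block rules one after another, until one of them stops, gives the upper bound.

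Let $\sigma$ be any rule. Define a rule for the block $I_l$ as follows: stop at the first $j\in I_l$ with $j\ge\sigma$ and $L_j\ge c/N$. Let $D_l$ be the event that such a $j$ exists. Then
$$v_l\le c\,\mathbf P_\infty(D_l)+\mathbf E_\infty\sum_{j\in I_l,\ j<\sigma}L_j+\sum_{j\in I_l}\mathbf E_\infty\min\{L_j,c/N\}.\tag{12}$$
Multiply by $qp^{(l+1)N}$ and sum over $l$. We shall use
$$q\sum_lp^{(l+1)N}\le\frac1N,\qquad q\sum_l l\,p^{(l+1)N}\le\frac1{N^2q}.$$

On each path, the first $l$ for which $D_l$ occurs satisfies $(l+1)N>\sigma$. By (5), its price together with the middle terms of (12) contributes at most $R(m+\sigma)$. By (17), the last terms contribute at most $CN^{s-1}c\varepsilon_m$.

Any later occurrence of $D_l$ requires $i<lN$ and $j\in I_l$ with $L_i,L_j\ge c/N$. There are $lN^2$ such pairs, and at most $r$ of them have $j-i=r$. By (18), the probability of a later occurrence is at most
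$$CN^s\varepsilon_m+ClN^{2+2s}\varepsilon_m^2.$$
These occurrences contribute at most $Cc\varepsilon_m(N^{s-1}+N^{2s}\varepsilon_m/q)$. Take the infimum over $\sigma$. ∎

**Theorem IV.1.** *Assume (A1), (A2) and (10).*

*(a) If $q\to0$ and $\varepsilon_m/q\to0$, then*
$$R^*\sim K\,\frac{c^{1-s}\rho(s)^m}{\sqrt{2\pi m\,\psi''(s)}},\qquad K=\lim_{N\to\infty}\frac{K_N}N\in(0,\infty).\tag{13}$$
*Moreover, $0\le K_N/N-K\le CN^{s-1}$.*

*(b) If $p$ is fixed, the same asymptotic formula holds with $K$ replaced by $q\lim_NK_N(p,x)\in(0,\infty)$.*

*Proof.* Part (a). By (A1) the law of $X_i$ under $\mathbf P_\infty$ converges geometrically fast in total variation. Also $q\sum_lp^{lN}\to1/N$. Lemma IV.1 thus gives $V_N/(c\varepsilon_m)\to K_N/N$. By Lemma IV.2, for every $N$,
$$\frac{K_N}N-CN^{s-1}\le\liminf\frac{R^*}{c\varepsilon_m}\le\limsup\frac{R^*}{c\varepsilon_m}\le\frac{K_N}N .$$
This proves everything except $K>0$.

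Put $n_q=\lceil1/q\rceil$, so that $p^{n_q}\ge1/3$ for large $m$. Every rule either stops before step $n_q$ or pays all the rents before it. By Lemma A.4,
$$R^*\ge\tfrac13qc\,\mathbf P_\infty\big(\max_{j<n_q}L_j\ge c\big)\ge C^{-1}c\varepsilon_m .$$

Part (b). Discarding all payments from step $N$ onwards gives a lower bound for $R^*$. For an upper bound, follow the optimal $N$-step rule and afterwards stop as soon as $L_j\ge c$. By (17) the added cost is at most
$$q\sum_{j\ge N}p^j\,\mathbf E_\infty\min\{c,L_j\}\le Cp^Nc\varepsilon_m.$$
By Lemma IV.1, all limit points of $R^*/(c\varepsilon_m)$ lie between $qK_N(p,x)$ and $qK_N(p,x)+Cp^N$. Let $N\to\infty$. The limit is positive because $\Phi_{1,p}=\min\{1,e^z\}$. ∎

The basic case of (a) is
$$d_2\text{ fixed},\qquad q=e^{-m\psi'(s)},\qquad \psi'(s)>0 .\tag{14}$$
Here the deadline is proportional to the logarithm of the mean time to the change. Since $qc\to1$ and $J(s)>0$, the hypotheses hold, and
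$$R^*\sim Ke^{-mJ(s)}\big/\sqrt{2\pi m\psi''(s)}.$$

## V. Precision of the classical rules

The FMA rule is $m+\sigma_t$, where $\sigma_t=\inf\{j\ge0:L_j\ge tc\}$. Let $R^{\rm MA}=\inf_{t>0}R(m+\sigma_t)$.

FMA has no guarantee like (7). In the example of Theorem III.1(c), let $W$ instead equal $M^2$ with probability $1/M$, and $1$ otherwise. Then $R^*\le2q$. An FMA rule either stops at once or pays every rent, so $R^{\rm MA}\ge qp^{M^2}M$. The ratio is unbounded.

For a fixed model with independent observations FMA does much better.

**Theorem V.1.** *Let $f^i_x=f^i$ not depend on $x$, and assume (A1) and (A2).*

*(a) Under the hypotheses of Theorem IV.1(a),*
$$1<\liminf\frac{R^{\rm MA}}{R^*}\le\limsup\frac{R^{\rm MA}}{R^*}\le s^{-s}\le e^{1/e}.$$

*(b) Under (14) there is $\eta>0$ such that, for all large $m$, $R(\tau)\ge e^{\eta m}R^*$ for every rule $\tau=\inf\{n\ge1:T_n\ge t\}$ with a constant $t>0$ and an adapted statistic satisfying*
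$$\max_{n-m<k\le n}\Lambda_{k,n}\le T_n\quad(n\ge m),\qquad T_n\le\sum_{k=1}^np^{k-n-1}\Lambda_{k,n}\quad(n\ge1).$$

Part (b) covers the CUSUM, Shiryaev and Shiryaev–Roberts rules and their versions limited to the last $m$ observations. It includes the rule of [4] with $r^*$ replaced by a constant, and the constant boundary rule of [7].

*Proof.* Here $h\equiv1$, and the tilted chain is an independent sequence.

*Part (a), upper bound.* Let $Z_j$ be a random walk from $0$ with steps distributed as $\lambda(X)-\lambda(Y)$, where $X\sim f^0$ and $Y\sim\nu$ are independent. Since $\mathbf Ee^{sZ_1}=1$, the measure $e^{-sz}dz$ is invariant for $z+Z_j$. Put $\ell_j=e^{z+Z_j}$ and
$$H_n(t)=\int\mathbf E\Big[\mathbb I_{\{\ell_0,\dots,\ell_{n-1}<t\}}\big(\mathbb I_{\{\ell_n\ge t\}}+\ell_n\mathbb I_{\{\ell_n<t\}}\big)\Big]e^{-sz}dz,\qquad H=\inf_{n,t}H_n(t).$$
The expression in round brackets is at most $\max\{t,1/t\}\min\{1,\ell_n\}$. So Lemma A.3 applies after averaging over the incoming observations. It shows that the expected undiscounted payment of $\sigma_t$ at step $n$ is $(H_n(t)+o(1))c\varepsilon_m$.

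By stationarity, the expected payment at any later step is no larger. The first $n$ steps have total weight at most $nq\to0$ in (5). Hence $\limsup R^{\rm MA}/(c\varepsilon_m)\le H$, and it remains to prove $H\le s^{-s}K$.

Fix $\vartheta\in(0,1)$, and let $\mathcal V(z)$ be the infimum of $\mathbf E[\vartheta^\sigma+\sum_{j<\sigma}\vartheta^j\ell_j]$ over stopping times of $Z$. It is continuous and nondecreasing, and
$$\mathcal V(z)=\min\{1,\ e^z+\vartheta\,\mathbf E\mathcal V(z+Z_1)\}.$$
The second entry increases continuously from a limit below $1$ to $\infty$. So for some $t$ it is optimal to stop when $\ell_j\ge t$, and
$$\int\mathcal V(z)e^{-sz}dz=\sum_n\vartheta^nH_n(t)\ge\frac H{1-\vartheta}.$$

Compare this with the rule that works in blocks of length $N$ and stops when the sum of the $\ell_j$ seen in the current block reaches $s$. Put $W=\sum_{j<N}e^{Z_j}$. By invariance, its integrated undiscounted payment in each block is at most
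$$\mathbf E\int\big(\min\{e^zW,s\}+\mathbb I_{\{e^zW\ge s\}}\big)e^{-sz}dz=\frac{s^{-s}\,\mathbf EW^s}{s(1-s)} .$$
Every rule in (11) with $p=1$ pays at least $\min\{1,e^zW\}$, so $K_N\ge\mathbf EW^s/(s(1-s))$. Therefore
$$\frac{H}{1-\vartheta}\le \frac{s^{-s}K_N}{1-\vartheta^N}.$$
Let $\vartheta\to1$ and then $N\to\infty$.

*Part (a), lower bound.* If $t\le\delta$, then Lemma A.4 gives, for large $m$,
$$R(m+\sigma_t)\ge\tfrac13qc\,\mathbf P_\infty\big(\max_{j<n_q}L_j\ge\delta c\big)\ge C^{-1}\delta^{-s}c\varepsilon_m.$$
Fix $\delta\in(0,1)$ so small that this exceeds $2Kc\varepsilon_m$. For $t>\delta$ we improve $\sigma_t$ by stopping early when the outgoing observations announce a rise of $L_j$.

Let $0<\eta<\delta/2$. The concentration function of a nondegenerate random walk tends to zero. Choose $n\ge1$ so that, under $\mathbf P_\infty$, $S_n$ falls in any interval of length $\log(1/\eta)$ with probability at most $\eta/4$. If $w$ is an $\eta/4$-quantile of $S_n$, then
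$$\chi:=\tilde{\mathbf P}(S_n\le w)>0,\qquad \mathbf P_\infty\big(S_n\ge w+\log(1/\eta)\big)\ge1-\eta/2 .\tag{15}$$
Put $\Delta_j=S_{j+n}-S_j$ and
$$D_j=\{\eta c\le L_j<2\eta c,\ \Delta_j\le w\},\qquad D_j'=D_j\cap\{L_i<\delta c\text{ for all }i<j\}.$$
By Lemma A.3, $\mathbf P_\infty(D_j)\sim\chi\eta^{-s}\varepsilon_m(1-2^{-s})/s$.

Let $m\ge2n$ and $1\le r\le\min\{j,m/2\}$. The observations $X_{j+1},\dots,X_{j+n}$ belong to the windows of both $L_{j-r}$ and $L_j$. Deleting them leaves two windows of length $m-n$, shifted by $r$. By (18) for that length,
$$\mathbf P_\infty(L_{j-r}\ge\delta c,\ L_j\ge\eta c\mid\Delta_j)\le C(\delta\eta)^{-s/2}\gamma^r\varepsilon_m\,e^{s\Delta_j}\rho^{-n}.$$
The integral of $e^{s\Delta_j}\rho^{-n}$ over $\{\Delta_j\le w\}$ is $\chi$. The shifts $m/2<r<n_q$ contribute $o(\varepsilon_m)$ in total, again by (18). Hence, uniformly in $j<n_q$,
$$\mathbf P_\infty(D_j')\ge\chi\eta^{-s}\varepsilon_m\Big(\frac{1-2^{-s}}s-C(\eta/\delta)^{s/2}-o(1)\Big).$$
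The constant $C$ does not depend on $\eta$ or $n$. Fix $\eta$ so that the bracket has a positive limit.

Let $\zeta$ be the first $j$ for which $D'_j$ occurs. This is a stopping time. By Lemma A.4, $\mathbf P_\infty(\zeta<n_q)\ge\eta'\varepsilon_m/q$ for some $\eta'>0$ and all large $m$.

On $\{\zeta=j\}$ we have $\sigma_t>j$. From step $j$ onwards $\sigma_t$ pays at least $p^jL_j+p^{j+n}\min\{c,L_{j+n}\}$. By (15), $L_{j+n}\ge c$ with conditional probability at least $1-\eta/2$. For large $m$ the conditional expected payment is thus at least
$$cp^j\big(\eta+p^n(1-\eta/2)\big)\ge cp^j(1+\eta/4),$$
whereas stopping at $j$ costs $cp^j$. Comparison with $\min\{\sigma_t,\zeta\}$ gives
$$R(m+\sigma_t)-R^*\ge\tfrac\eta4\,qc\,\mathbf E_\infty p^\zeta\ge\tfrac1{12}\eta\eta'c\varepsilon_m ,$$
uniformly in $t>\delta$. Together with (13), this proves (a).

*Part (b).* We know that $\log R^*=-mJ(s)+o(m)$. Choose $s_2\in(s,1)$ and $\xi\in(\psi'(s),\psi'(s_2))$ such that
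$$J_2:=\xi-\psi'(s)+J(s_2)<J(s).$$

Suppose first that $t\le e^{m\xi}$. Let $r=\lceil m\xi/\psi'(s_2)\rceil\le m$. By Cramér's theorem,
$$\mathbf P_\infty(S_r\ge m\xi)\ge e^{-r(\psi'(s_2)+J(s_2))+o(m)}\ge e^{-m(\xi+J(s_2))+o(m)}.$$
The time interval $(m,n_q]$ contains $e^{m\psi'(s)+o(m)}$ disjoint stretches of length $r$. If the log-likelihood ratio of one of them reaches $m\xi$, then $\tau\le n_q$. By independence,
$$\alpha(\tau)\ge p^{n_q+d_2}\,\mathbf P_\infty(\tau\le n_q)\ge e^{-mJ_2+o(m)}.$$

Suppose now that $t>e^{m\xi}$. Since $\alpha(\tau)=p^{d_2}\mathbf P(\tau<\theta)$, we may assume $\mathbf P(\tau<\theta)\le1/4$. Put $\Sigma=\sum_{k=1}^{\theta-1}p^{k-\theta}\Lambda_{k,\theta-1}$. Then $\mathbf E\Sigma^s\le\sum_{i\ge1}(p^{-s}\rho)^i$, which is bounded for large $m$. So the event $\{\tau\ge\theta,\ \Sigma\le m\}$ eventually has probability at least $1/2$. It is independent of the post-change observations.

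Choose $s_1\in(s,1)$ and $\delta>0$ with $\psi'(s_1)+2\delta<\xi$ and $J_1:=J(s_1)+\delta<J(s)$. Let $D$ be the event that
$$|\log\Lambda_{\theta,\theta+i-1}-i\psi'(s_1)|\le\delta m\qquad\text{for }1\le i\le m.$$
If these $m$ observations had the law tilted by $s_1$, the probability of $D$ would tend to one. Their true density with respect to that law is $\Lambda_{\theta,\theta+m-1}^{1-s_1}\rho(s_1)^m$, which is at least $e^{-mJ_1}$ on $D$. Thus $\mathbf P(D)\ge\frac12e^{-mJ_1}$ for large $m$.

On the intersection of the two events, for $\theta\le n<\theta+m$,
$$T_n\le2mp^{-m}e^{m(\psi'(s_1)+2\delta)}<t .$$
Hence $\beta(\tau)\ge\frac14e^{-mJ_1}$. Both $J_1$ and $J_2$ are smaller than $J(s)$, and neither depends on the rule. ∎

## Appendix: Lemmata

We assume (A1) and (A2). Replacing the initial state of the pre-change or the tilted chain changes the density of $(X_1,\dots,X_n)$ by a bounded factor. It changes $S_n$ by at most $4\log\kappa$.

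**Lemma A.1.** *For every $x$, bounded measurable $f$ and bounded interval $I$, uniformly in $z\in\mathbb R$,*
$$\sqrt{2\pi n\psi''(s)}\ \tilde{\mathbf E}_x\big[f(X_n);\,S_n-n\psi'(s)\in z+I\big]-e^{-z^2/(2n\psi''(s))}|I|\,\nu(f)\to0 .$$
*Moreover, for all $n\ge0$,*
$$\sup_{x,z}\tilde{\mathbf P}_x(z\le S_n<z+1)\le C(n+1)^{-1/2}.\tag{16}$$

*Proof.* The first assertion is the Nagaev–Guivarc'h local limit theorem; see [18, Section 5], applied to the chain of pairs $(X_{n-1},X_n)$. It holds for a uniformly ergodic chain if $\sup_x\tilde{\mathbf E}_xS_1^2<\infty$, the asymptotic variance is positive, and for every $t\ne0$ the operator $Q_t$ with kernel $k(x,y)e^{it\lambda(x,y)}$ has spectral radius less than one on bounded measurable functions.

Hölder's inequality gives $\tilde{\mathbf E}_xe^{vS_1}\le C$ for $-s\le v\le1-s$. So only the spectral condition needs proof. Let $k_{t,2}$ be the kernel of $Q_t^2$, and put $\delta(x)=1-\int|k_{t,2}(x,y)|\,\mu(dy)\ge0$.

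Suppose that $\delta=0$ a.e. Then, up to null sets, $e^{it\lambda(x,w)}e^{it\lambda(w,y)}$ does not depend on $w$. Fixing a typical $y$ gives $e^{it\lambda(x,w)}=\varphi_1(x)\varphi(w)$, with factors of modulus one. Substituting back shows that $\varphi\varphi_1$ is constant, contrary to (A2).

Since $k(x,w)\ge C^{-1}g^1(w)^sg^0(w)^{1-s}$, it follows that
$$\|Q_t^3\|\le1-\inf_x\int k(x,w)\delta(w)\,\mu(dw)<1.$$
Finally, (16) follows for one $x$ from the first assertion, and for all $x$ by replacing the initial state. ∎

**Lemma A.2.** *There is $\gamma\in(0,1)$ such that, for all $m\ge1$, $j\ge0$ and $c,t,t'>0$,*
$$\mathbf P_\infty(L_j\ge tc)\le Ct^{-s}\varepsilon_m,\qquad \mathbf E_\infty\min\{L_j,tc\}\le Ct^{1-s}c\varepsilon_m,\tag{17}$$
$$\mathbf P_\infty(L_j\ge tc,\ L_{j+r}\ge t'c)\le\begin{cases}C(tt')^{-s/2}\gamma^r\varepsilon_m,&1\le r\le m,\\ C(tt')^{-s}\varepsilon_m^2,&r>m.\end{cases}\tag{18}$$

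*Proof.* For $\mathcal F_n$-measurable $Y\ge0$,
$$\mathbf E^0_xY=\rho^nh(x)\,\tilde{\mathbf E}_x\big[Ye^{-sS_n}/h(X_n)\big].\tag{19}$$
Splitting $[w,\infty)$ into unit intervals and using (16), we obtain
$$\mathbf P^0_x(S_n\ge w)\le Ce^{-sw}\rho^n(n+1)^{-1/2}\qquad\text{for all }x,\ w,\ n.\tag{20}$$
The Markov property now gives the first bound in (17) and the second in (18). Integration over $t$ gives the second bound in (17).

Let $r\le m$. We may take $j=0$. The event in (18) implies
$$S_m-S_r\ge\log(c\sqrt{tt'})-\tfrac12S_r-\tfrac12(S_{m+r}-S_m).$$
Replace the initial states of the segments $(r,m]$ and $(m,m+r]$ by a fixed state. This changes the density by a bounded factor and the sums by bounded amounts, and it makes the three sums independent.

Apply (20) to the middle sum, and use $\mathbf E^0_xe^{sS_r/2}\le C\rho(s/2)^r$ for the other two. The probability is at most
$$C(tt')^{-s/2}c^{-s}\rho^m\,(m-r+1)^{-1/2}\big(\rho(s/2)^2/\rho\big)^r .$$
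Since $m\le r(m-r+1)$, the claim follows from (9). ∎

**Lemma A.3.** *Assume (10). Fix $N$ and put $\Xi(y)=\sum_{j=0}^Ne^{-S_j(y)}$. Let $F(z,y,x')\ge0$ be measurable, right continuous with left limits in $z$, and bounded by a constant multiple of $\min\{1,e^z\Xi(y)\}$. Then*
$$\varepsilon_m^{-1}\,\mathbf E^0_xF\big(\log(L_0/c),\underline X_{0,N},X_m\big)\to\langle F\rangle_x$$
*for every $x$. The left side is bounded uniformly in $x$ and large $m$.*

*Proof.* Put $Z=S_m-\log c$. By (19) the left side equals
$$h(x)\sqrt{2\pi m\psi''(s)}\ \tilde{\mathbf E}_x\big[e^{-sZ}F(Z,\underline X_{0,N},X_m)/h(X_m)\big].$$
Let $m\ge2N$ and condition on $\underline X_{0,N}=y$. By (16), the event $i\le Z<i+1$ contributes at most a constant times $e^{-si}\min\{1,e^i\Xi(y)\}$. The sum of these bounds over all integers $i$ is $O(\Xi(y)^s)$. Thus for fixed $y$ the contribution of large $|Z|$ is uniformly small.

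Partition a bounded range of $z$ into half-open intervals. On each interval replace $e^{-sz}F(z,y,x')$ by its supremum or its infimum over $z$. These are bounded functions of $x'$, and they are measurable by right continuity. Lemma A.1 and (10) give the limits of the resulting upper and lower bounds. Since $F$ is Riemann integrable in $z$, both limits approach the required integral as the mesh tends to zero.

Finally, (19) gives $\tilde{\mathbf E}_x\Xi(\underline X_{0,N})^s\le C\sum_{j\le N}\rho^{-j}$. This yields the uniform bound and permits dominated convergence in $y$. ∎

**Lemma A.4.** *Assume the hypotheses of Theorem IV.1(a), put $n_q=\lceil1/q\rceil$, and fix $t,\eta>0$. Suppose that $D_j\subset\{L_j\ge tc\}$ and $\mathbf P_\infty(D_j)\ge\eta t^{-s}\varepsilon_m$ for all $j<n_q$. Then, for large $m$,*
$$\mathbf P_\infty\Big(\bigcup_{j<n_q}D_j\Big)\ge C^{-1}\eta^2t^{-s}\varepsilon_m/q .$$
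*In particular, $\mathbf P_\infty(\max_{j<n_q}L_j\ge tc)\ge C^{-1}t^{-s}\varepsilon_m/q$ for large $m$.*

*Proof.* Let $Y$ count the events $D_j$ that occur, and put $v=n_qt^{-s}\varepsilon_m\to0$. Then $\mathbf E_\infty Y\ge\eta v$, and Lemma A.2 gives $\mathbf E_\infty Y^2\le C(v+v^2)$. Apply the inequality $\mathbf P_\infty(Y>0)\ge(\mathbf E_\infty Y)^2/\mathbf E_\infty Y^2$.

For the last assertion use Lemma A.3 with $F=\mathbb I_{\{z\ge\log t\}}$, for which $\langle F\rangle_x\ge C^{-1}t^{-s}$. For $j\ge1$ the density of $X_j$ is at least $\kappa^{-1}g^0$. Hence $\mathbf P_\infty(L_j\ge tc)\ge C^{-1}t^{-s}\varepsilon_m$ for large $m$, uniformly in $j$. ∎

## Final remarks

Theorem IV.1 compares the two tolerances. Increasing either of them by one has the same effect on $c$, so in both regimes
$$\frac{R^*(d_1+1,d_2)}{R^*(d_1,d_2+1)}\to\rho(s)<1 .$$

The proof also shows which arguments of the boundary $r^*$ in [4] matter when changes are rare. Apart from the clock, the block rules use only $L_j$, the current state and the $N+1$ *oldest* observations of the window. They are asymptotically within a factor $1+O(N^{s-1})$ of the optimum.

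Parts (a) and (b) of Theorem III.1 are not restricted to a deadline. Let $\beta(\tau)=\mathbf E[w(\tau-\theta);\theta<\infty]$, where $w$ is nondecreasing, finite on the integers and zero on $(-\infty,0]$. Their proofs hold unchanged with
$$a_n=\sum_{k\le n}\pi_k\big(w(n+1-k)-w(n-k)\big)\Lambda_{k,n}.$$

We have no closed form for $K$, only the approximations $K_N/N$ and their error bound. Minimax criteria, and exact asymptotics without (A1) and (A2), are not treated here.

## References

[1] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.* 8 (1963), 22–46.

[2] T. Bojdecki, "Probability maximizing approach to optimal stopping and its application to a disorder problem," *Stochastics* 3 (1979), 61–71.

[3] W. Sarnowski and K. Szajowski, "Optimal detection of transition probability change in random sequence," *Stochastics* 83 (2011), 569–581.

[4] A. Ochman-Gozdek, W. Sarnowski and K. J. Szajowski, "A precision of the sequential change point detection," arXiv:1401.5613.

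[5] M. Pollak and A. M. Krieger, "Shewhart revisited," *Sequential Anal.* 32 (2013), 230–242.

[6] G. V. Moustakides, "Multiple optimality properties of the Shewhart test," *Sequential Anal.* 33 (2014), 318–344.

[7] A. Tajer and J. Heydari, "Probability-maximizing change detection: finite-window optimality," arXiv:2609.02570.

[8] B. K. Guépié, L. Fillatre and I. Nikiforov, "Sequential detection of transient changes," *Sequential Anal.* 31 (2012), 528–547.

[9] A. G. Tartakovsky, N. R. Berenkov, A. E. Kolessa and I. V. Nikiforov, "Optimal sequential detection of signals with unknown appearance and disappearance points in time," arXiv:2102.01310.

[10] G. Sokolov, V. S. Spivak and A. G. Tartakovsky, "Detecting an intermittent change of unknown duration," arXiv:2210.17342.

[11] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inform. Theory* 44 (1998), 2917–2929.

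[12] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.* 49 (2005), 458–497.

[13] A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica* 11 (1994), 542–571.

[14] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang, "Pandora's box with correlations: learning and approximation," arXiv:1911.01632.

[15] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.* 31 (1960), 1015–1027.

[16] J. Pickands III, "Upcrossing probabilities for stationary Gaussian processes," *Trans. Amer. Math. Soc.* 145 (1969), 51–73.

[17] I. Iscoe, P. Ney and E. Nummelin, "Large deviations of uniformly recurrent Markov additive processes," *Adv. in Appl. Math.* 6 (1985), 373–412.

[18] L. Hervé and F. Pène, "The Nagaev–Guivarc'h method via the Keller–Liverani theorem," *Bull. Soc. Math. France* 138 (2010), 415–489; arXiv:0901.4617.
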